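# Online Delivery of Contingent Contracts for Display Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

A contingent contract allocates impressions according to the final supply, but each impression must be served before that supply is known. We ask how much of the contract's value can be delivered online. Impressions are divisible, each valuation is a nondecreasing concave function of a weighted impression count (or a sum of such terms), and supply follows a known finite scenario tree. All ratios are worst cases over valuations and over the supply placed on the tree. We prove three results. (1) If the stream of impressions is known but its length is not, $2/e$ of the optimal surplus can be guaranteed wherever the stream stops. No larger constant holds for all streams, even with budgeted advertisers. (2) For every tree and every known distribution on it, a reweighted average of the contract attains the best ratio of expected surplus. The weights ignore valuations and give each advertiser this ratio in expectation. (3) For every tree, the best distribution-free ratio is $1-1/e+\Theta(1/(k+1))$, where $k$ is the number of mistakes that the best forecaster may make on that tree.

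**Keywords:** display advertising, contingent contracts, online allocation, horizon uncertainty

## 1 Introduction

A publisher sells impressions before it knows how many there will be. Rui, Liu, and Whinston (2012) proposed to manage this risk with *contingent contracts*, which state what each advertiser receives under each realized supply. They showed how to compute efficient contracts when advertisers substitute across categories at different rates.

A contract must also be delivered, and impressions cannot wait until the total is known. Rui et al. sketch a dispatch rule that tracks the optimal allocation of the supply seen so far. They suggest informally that it approaches the final optimum. In fact it can lose nearly half of the surplus, and no rule avoids all loss (Example 1). The value of contingent contracting therefore depends on how much of a contract survives real-time delivery.

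The answer depends on what the seller knows about supply. Three cases are well understood.

- If the whole stream is known, including its length, nothing is lost.
- If nothing is known, the best guarantee is $1-1/e\approx0.632$ (Mehta et al., 2007; Devanur and Jain, 2012).
- If unknown supply arrives in $K$ batches, the best guarantee for budgeted advertisers is $1-(1-1/K)^K$ (Feng and Niazadeh, 2022).

Contingent contracts are meant for a different case. The seller has a forecast, or a list of scenarios, but does not know the volume and must decide continually. We study this case for divisible impressions and concave valuations of the kind used by Rui et al.

We first isolate uncertainty about volume. The seller knows an arbitrary, possibly nonstationary stream, but not where it will stop. The optimal competitive ratio over all such streams is exactly $2/e\approx0.736$ (Proposition 2). The best earlier guarantee that we know for this setting is $1-1/e$.

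We then allow any finite tree of scenarios. Given their probabilities, the seller can serve each impression as the contract would serve it in a randomly drawn future, with suitably biased odds. We show that such a rule is optimal in the worst case over markets on the tree (Proposition 3). It applies to any contract, uses no valuations, and protects each advertiser in expectation. Even so, no policy that knows the valuations and seeks only total surplus has a better worst-case ratio.

Finally, we identify which forecasts are valuable. The *rank* of a tree is the worst-case number of mistakes made by its best next-step forecaster. For every tree of rank $k$, the optimal distribution-free ratio exceeds $1-1/e$ by at least $1/(800(k+1))$ and by at most $7/(k+1)$ (Proposition 4). Thus a family of trees stays a fixed amount above $1-1/e$ if and only if its rank is bounded.

Section 2 reviews earlier work, and Section 3 presents the model. Section 4 treats a single stream and Section 5 treats multiple scenarios. Sections 6 and 7 discuss incentives and indivisible impressions. Section 8 concludes. Proofs are in Appendix A.

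## 2 Related Literature

**Online Ad Allocation.** The ratio $1-1/e$ is known for small bids (Mehta et al., 2007), for large capacities with free disposal (Feldman et al., 2009), and for concave returns (Devanur and Jain, 2012). Feng and Niazadeh (2022) obtain exact ratios in terms of the number of stages. Their gain over $1-1/e$ vanishes as that number grows, whereas a tree of any depth may have rank zero. Mahdian et al. (2007) and Esfandiari et al. (2015) hedge between a forecast and an adversary. Their guarantees depend on the quality of the forecast. Ours hold uniformly over a given set of scenarios.

**Horizon Uncertainty.** With small bids and random arrival order, a known horizon permits a ratio near one (Devanur and Hayes, 2009). The algorithm of Mehta et al., which ignores the horizon, attains 0.76 in that model (Mirrokni et al., 2012). Proposition 2 shows that 0.76 is impossible for general known streams. Balseiro et al. (2022) study general packing problems, in which resources are consumed irrevocably, and show that the ratio deteriorates as the range of horizons widens. Aouad and Ma (2022) and Bai et al. (2023) develop relaxations for random demand volumes with known distributions.

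**Averaging Offline Solutions.** The conditional expectation of an offline optimum was used as an online rule by Tang et al. (2022), who analyze it one advertiser at a time. Kesselheim et al. (2026) study this rule under correlated arrivals with martingale arguments, and obtain worst-case guarantees through the minimax theorem. These are the closest methods to ours, and we borrow both the averaging and the minimax step. We add the reweighting and prove that it is optimal. Our estimates build on Doob's maximal inequality and its consequences for bounded sequences (Hill and Kertz, 1983). Tree rank appears in Ehrenfeucht and Haussler (1989), and its reading as a mistake bound follows Littlestone (1988).

## 3 Model Setup

There are finitely many agents $i$ and categories $m$. Agent $i$ values a bundle $x_i\ge0$ at

$$u_i(x_i)=Q_i\Big(\sum_m\alpha_{im}x_{im}\Big),\tag{1}$$

or at a finite sum of such terms. Here $\alpha_{im}\ge0$, and $Q_i$ is continuous, nondecreasing and concave, with $Q_i(0)=0$. Two special cases are standard.

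- A *budgeted* agent has $Q_i(z)=\min(B_i,z)$. All our impossibility results use budgeted agents. By uniform approximation, they extend to the smooth, strictly increasing, strictly concave functions of Rui et al.
- An agent with *free disposal* counts only its $B_i$ most valuable impressions. This valuation is a sum of budgeted terms, one for each value threshold.

A *scenario tree* $\mathcal T$ is a finite rooted tree. We write $v\preceq\omega$ if $v$ lies on the path from the root to $\omega$, endpoints included. The supply process starts at the root, moves downward, and stops at some node $\omega$, which need not be a leaf. Each visited node $v$ brings a vector $w(v)\ge0$ of divisible impressions. The total supply is $W(\omega)=\sum_{v\preceq\omega}w(v)$. A *market* on $\mathcal T$ specifies the agents, categories, valuations and supply vectors.

A *contingent contract* $\xi$ specifies bundles $\xi_i(\omega)\ge0$ with $\sum_i\xi_i(\omega)\le W(\omega)$. An optimal contract attains at each $\omega$ the largest possible surplus $\sum_i u_i(\xi_i(\omega))$, denoted $S^*(\omega)$.

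At node $v$, the seller knows about the outcome only that $\omega\succeq v$. A *plan* $y$ therefore specifies bundles $y_i(v)\ge0$ with $\sum_i y_i(v)\le w(v)$. It delivers $Y_i(\omega)=\sum_{v\preceq\omega}y_i(v)$ and yields the surplus $S(y,\omega)=\sum_i u_i(Y_i(\omega))$. By concavity, randomizing over plans does not help.

**Definition 1.** The ratio $\rho(\mathcal T)$ is the largest $c$ such that every market on $\mathcal T$ has a plan with $S(y,\omega)\ge cS^*(\omega)$ for all $\omega$. For a distribution $P$ of $\omega$, the ratio $\rho(\mathcal T,P)$ is the largest $c$ such that every market has a plan with $E\,S(y,\omega)\ge c\,E\,S^*(\omega)$.

**Lemma 1.** *$\rho(\mathcal T)=\inf_P\rho(\mathcal T,P)$.*

Given $P$, let $p_v=P(\omega\succeq v)$ and discard the nodes with $p_v=0$. A *weighting* $D$ assigns a number $D_v(\omega)\ge0$ to each pair $v\preceq\omega$ with $P(\omega)>0$, subject to $E[D_v(\omega)\mid\omega\succeq v]=1$. It turns any contract into the plan

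$$y_{im}(v)=w_m(v)\,E\Big[D_v(\omega)\frac{\xi_{im}(\omega)}{W_m(\omega)}\ \Big|\ \omega\succeq v\Big],\tag{2}$$

where $0/0=0$. This plan is feasible because it averages feasible shares.

For a set $U$ of nodes, define

$$b_v=P(\omega\notin U\mid\omega\succeq v),\qquad \beta(\omega)=\min_{v\preceq\omega}D_v(\omega)\,b_v .$$

One may think of $U$ as the outcomes in which an agent exhausts its budget. Then $b_v$ is the chance that an extra impression at $v$ will be useful to that agent.

**Definition 2.** A weighting is *$c$-safe* if

$$E\big[(c-\beta(\omega))^+\big]\le P(U)\quad\text{for every set }U.\tag{3}$$

**Proposition 1.** *Fix $\mathcal T$, $P$, a weighting $D$ and $c\ge0$. Plan (2) satisfies $E\,u_i(Y_i(\omega))\ge c\,E\,u_i(\xi_i(\omega))$ for every market, contract and agent if and only if $D$ is $c$-safe.*

Condition (3) involves only the tree and its probabilities.

## 4 Optimal Delivery of a Single Stream

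In this section $\mathcal T$ is a path with periods $1,\dots,K$. Only the stopping period $\omega$ is uncertain.

**Example 1.** Period 1 brings a unit of category 1. Period 2, if it occurs, brings a unit of category 2. Let $u_1=\min(1,x_{11}+x_{12})$ and $u_2=a\,x_{21}$, with $0<a<1$. The optimal contract gives category 1 to agent 1 if $\omega=1$ and to agent 2 if $\omega=2$, so no plan is optimal in both cases. A rule that tracks the optimum of the supply seen so far gives all of category 1 to agent 1, however finely it is divided. When $\omega=2$, this rule earns $1$ instead of $1+a$.

Averaging the contract over possible futures does better. However, the plain conditional expectation $D\equiv1$ cannot guarantee each agent more than $1-1/e$ on all paths. To see this, let $P$ be uniform, and let $U$ be a final segment of probability about $\pi$, where $0<\pi\le1-c$. As $K$ grows, the left side of (3) tends to $\pi\ln\frac1{1-c}$. This exceeds $\pi$ when $c>1-1/e$.

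The remedy is to put extra weight on early stops.

**Algorithm 1 Single-stream Delivery**

Input: a contract $\xi$ and the probabilities $p_t=P(\omega\ge t)$, with $p_{K+1}=0$.

Steps, for each period $t$:

1. Let $R$ have density $2r$ on $[0,1]$.
2. Let $\tau$ be the period that satisfies $p_{\tau+1}<p_t(1-R)e^R\le p_\tau$.
3. Give agent $i$ the share $E[\xi_{im}(\tau)/W_m(\tau)]$ of the current supply of category $m$.

**Proposition 2.** *Let $\mathcal T$ be a path.*

*(a) For every distribution $P$, market and contract, Algorithm 1 gives every agent at least $2/e$ of its expected contract value.*

*(b) Every market has a plan with $S(y,\omega)\ge(2/e)S^*(\omega)$ for all $\omega$.*

*(c) For every $c>2/e$ and every sufficiently long path, there are a distribution $P$ and a market with budgeted agents in which every plan has $E\,S(y,\omega)<c\,E\,S^*(\omega)$.*

The plan in (a) needs the distribution but not the valuations. The plan in (b) needs the valuations but no distribution. Part (c) shows that knowing both does not improve the constant.

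## 5 Optimal Delivery with Multiple Scenarios

### 5.1 A Motivating Example

**Example 2.** Consider two campaigns. In the first, a single news event may begin in any period, and traffic then follows a known pattern that depends on the starting period. In the second, traffic depends on the winners of 20 successive games. If the first campaign has $2^{20}$ periods, both trees have about a million leaves. Yet the first seller needs to revise its forecast at most once, while the second may be wrong 20 times. We will see that the number of revisions governs the ratio.

### 5.2 Optimality of Reweighting

**Proposition 3.** *For every scenario tree $\mathcal T$ and distribution $P$,*

$$\rho(\mathcal T,P)=\max\{c:\text{some weighting is $c$-safe}\}.$$

*The ratio is unchanged if only budgeted agents are allowed.*

Together with Proposition 1, this says that one weighting, chosen from the tree and its probabilities alone, attains the optimal ratio for all markets, contracts and agents at once.

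### 5.3 Forecasts and Rank

**Definition 3.** A *forecast* chooses one child $v^+$ of each non-leaf node $v$. A move to any other child is a *mistake*; stopping is not. The *rank* of $\mathcal T$ is the least $k$ for which some forecast makes at most $k$ mistakes on every path from the root.

A path has rank 0. The trees in Example 2 have ranks 1 and 20.

**Proposition 4.** *Every scenario tree $\mathcal T$ of rank $k$ satisfies*

$$1-\frac1e+\frac1{800(k+1)}\ \le\ \rho(\mathcal T)\ \le\ 1-\frac1e+\frac7{k+1}.$$

*For every known $P$, an explicit weighting gives each agent at least the left-hand fraction of its expected value under any contract.*

Both bounds hold for each individual tree, whatever its depth and degrees.

**Corollary 1.** *Suppose the realized stream is a prefix of one of $L\ge2$ known finite streams. The optimal ratio, in the worst case over such lists and over valuations, is $1-1/e+\Theta(1/\log L)$.*

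### 5.4 Computational Method

For a given market, first compute $S^*(\omega)$ at each node. This is the offline problem of Rui et al. Then maximize $c\le1$ over plans $y$, subject to $S(y,\omega)\ge cS^*(\omega)$ for all $\omega$. This convex program has one allocation variable for each node, agent and category. Its solution attains the distribution-free guarantees of Propositions 2 and 4.

## 6 Private Information and Payments

Suppose that valuations are private, $P$ and the supply vectors are public, and agents maximize expected value less payment. The set of plans does not depend on the reports, so the standard VCG construction applies. The seller chooses the plan with the largest reported expected surplus. It charges each agent the reduction in the others' reported expected surplus that the agent causes.

**Corollary 2.** *In this mechanism, truthful reporting is a dominant strategy and gives nonnegative expected utility. The resulting expected surplus is at least $\rho(\mathcal T,P)\,E\,S^*(\omega)$.*

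## 7 Indivisible Impressions and Random Arrivals

The constant $2/e$ also applies when the forecast gives only probabilities.

**Proposition 5.** *Suppose that each period $t\le K$ brings at most one indivisible impression, of category $m$ with known probability $w_m(t)$, independently across periods. The stopping period is fixed in advance but unknown. Agents are budgeted, with $\alpha_{im}\le\eta B_i$ for some $\eta\in(0,1]$. Then a randomized online policy obtains, in expectation and for every stopping period, at least $(1-\sqrt\eta)\,2/e$ of the expected hindsight optimum. For no $\eta>0$ can a constant above $2/e$ be guaranteed over all such markets.*

## 8 Summary and Future Research

For divisible impressions and valuations of form (1), uncertainty about volume alone reduces the deliverable surplus to $2/e$ of the optimum in the worst case. With further uncertainty, reweighted averaging remains worst-case optimal for each known distribution. The distribution-free advantage over having no forecast is of order $1/(k+1)$ on every tree of rank $k$.

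Three questions remain. We have not found the exact worst ratio for any positive rank, and the constants in Proposition 4 are far apart. Our hard markets use many agents and categories, so small markets may admit better ratios. Finally, the program in Section 5.4 grows with the tree, and we give no efficient distribution-free method for trees that are described implicitly.

## Appendix A

We use the minimax theorem in the following form (Sion, 1958). If $f(a,b)$ is continuous on a product of nonempty compact convex sets, concave in $a$ and convex in $b$, then $\max_a\min_b f=\min_b\max_a f$.

We also use the following identity, valid for every plan, set $U$ and coefficient vector $\alpha$:

$$E\big[\mathbf 1_{\omega\notin U}\ \alpha\cdot Y_i(\omega)\big]=\sum_v p_vb_v\ \alpha\cdot y_i(v).\tag{4}$$

### Proof of Lemma 1

A guarantee at every node implies the same guarantee in expectation. Conversely, let $c=\inf_P\rho(\mathcal T,P)$ and fix a market. The function

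$$f(y,P)=\sum_\omega P(\omega)\big[S(y,\omega)-cS^*(\omega)\big]$$

is continuous, concave in $y$ and linear in $P$, and $\min_P\max_y f\ge0$. By the minimax theorem, one plan has $f\ge0$ for every $P$, including every point mass. $\square$

### Proof of Proposition 1

("If") Only finitely many arguments of $Q_i$ occur. Its piecewise linear interpolant through these points and zero, extended as a constant, is a nonnegative combination of functions $\min(B,z)$. By linearity and scaling, it suffices to treat $u_i(x)=\min(1,\alpha\cdot x)$.

Let $U=\{\omega:\alpha\cdot Y_i(\omega)\ge1\}$ and $z(\omega)=\alpha\cdot\xi_i(\omega)$. By (4) and (2),

$$E\,u_i(Y_i)=P(U)+E\Big[\sum_{v\preceq\omega}D_v(\omega)b_v\sum_m\alpha_m\xi_{im}(\omega)\frac{w_m(v)}{W_m(\omega)}\Big]\ge P(U)+E[\beta z].$$

By (3), the right side is at least

$$E\big[(c-\beta)^++\beta z\big]\ge E\big[\big((c-\beta)^++\beta\big)\min(1,z)\big]\ge c\,E\min(1,z).$$

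("Only if") Suppose that (3) fails for $U$, and let $A=\{\omega:P(\omega)>0,\ \beta(\omega)<c\}$. Give each node one unit of its own category. Take a single agent with budget one and all coefficients one. For $\omega\in A$, let the contract give it the unit from a node that attains $\beta(\omega)$. For other $\omega$, give it nothing.

This contract has expected value $P(A)$. By (4), plan (2) delivers at most $P(U)+E[\mathbf 1_A\beta]$. This is less than $cP(A)$ because (3) fails. $\square$

### Proof of Proposition 2

**(a)** The function $z(r)=(1-r)e^r$ decreases from 1 to 0 on $[0,1]$, with $z'(r)=-re^r$. Hence $z(R)$ has the density $\kappa$ given by $\kappa(z(r))=2e^{-r}$.

Let $X$ be uniform on $(0,1]$, and realize $\omega$ by $p_{\omega+1}<X\le p_\omega$. Given $\omega\ge t$, the variable $X/p_t$ is uniform. So Algorithm 1 is plan (2) with the weighting

$$D_t(\omega)=E[\kappa(X/p_t)\mid\omega].$$

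Fix $U$ and put $\pi=P(U)$. If $\pi=0$, then $b_t=1$ and $D_t\ge2/e$, so (3) holds with $c=2/e$. Assume $\pi>0$. The integrand in (3) is convex in $D$. By Jensen's inequality, it suffices to show that $E\,H(X)\le\pi$, where

$$H(X)=\Big(\frac2e-\min_{t:\,p_t\ge X}\kappa(X/p_t)\,b_t\Big)^+ .$$

Put $\sigma=\pi/X$ and write $X/p_t=z(r)$. Since $b_t\ge1-\pi/p_t=1-\sigma z(r)$,

$$\kappa(X/p_t)\,b_t\ge2e^{-r}-2\sigma(1-r).$$

The right side is convex in $r\in[0,1]$. For $\sigma\le1/e$, its minimum is $2/e$, attained at $r=1$. For $1/e\le\sigma\le1$, its minimum is $2\sigma\ln(1/\sigma)\le2/e$, attained at $r=\ln(1/\sigma)$. For $\sigma>1$, we use only $\kappa b_t\ge0$. Therefore

$$E\,H(X)\le\int_0^{e\pi}\frac2e\,dx-\int_\pi^{e\pi}\frac{2\pi}x\ln\frac x\pi\,dx=2\pi-\pi=\pi .$$

The weighting is $(2/e)$-safe, and Proposition 1 applies.

**(b)** Apply (a) to an optimal contract, and then use Lemma 1.

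**(c)** Fix an integer $n\ge3$. Let $\delta=1/n$ and $p_t=e^{-(t-1)\delta}$ for $1\le t\le K$. There are $K$ agents. Period $t$ brings $\delta$ units of a *common* category $t$, and $\delta$ units of a *private* category wanted only by agent $t$. If agent $i$ receives $x_i^0$ of its private category and $x_{it}$ of common category $t$, its value is

$$e^{i\delta}\min\Big(\delta,\ x_i^0+\sum_{t<i}\frac{x_{it}}{e^{(i-t)\delta}-1}\Big).$$

*Online surplus.* Let a plan give agent $i$ the amount $y_{it}$ of common category $t$. Bound the minimum by its first argument when $\omega\ge i$. Bound it by its second argument when $\omega<i$, in which case the private category has not arrived. Then

$$E\,u_i\le\delta e^{i\delta}p_i+\sum_{t<i}\frac{e^{i\delta}(p_t-p_i)}{e^{(i-t)\delta}-1}\,y_{it}=e^\delta\Big(\delta+\sum_{t<i}y_{it}\Big).$$

Summing over agents gives $E\,S(y,\omega)\le2K\delta e^\delta$.

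*Optimal surplus.* Suppose $n\ln n\le\omega\le K-n$. The private categories exhaust the budgets of agents $1,\dots,\omega$. We show that the common categories can exhaust the next $n-2$ budgets.

Lay the common supply along $(0,\omega\delta]$, with category $t$ occupying $((t-1)\delta,t\delta]$. Let $g(d)=-d-\ln(1-d)$. This function increases from $g(0)=0$, and

$$g'(d)=\frac d{1-d}=e^{d+g(d)}-1 .$$

For $j=1,\dots,n-2$, give agent $\omega+j$ the points $\omega\delta-g(d)$ with $j\delta\le d<(j+1)\delta$. These sets are disjoint. They lie in the interval because $g(d)<\ln n\le\omega\delta$.

If such a point belongs to category $t$, then $t\delta\ge\omega\delta-g(d)$, so $(\omega+j-t)\delta\le d+g(d)$. The sum in the agent's valuation is therefore at least

$$\int_{j\delta}^{(j+1)\delta}\frac{g'(s)}{e^{s+g(s)}-1}\,ds=\delta .$$

It follows that

$$S^*(\omega)\ge\sum_{i=1}^{\omega+n-2}\delta e^{i\delta}\ge e^{\omega\delta+1-2\delta}-1 .$$

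Each such $\omega$ has probability $e^{-\omega\delta}(e^\delta-1)\ge\delta e^{-\omega\delta}$. Hence

$$E\,S^*(\omega)\ge(K-n-n\ln n)\,\delta e^{1-2\delta}-1 .$$

As $K\to\infty$, the ratio of the two bounds tends to $2e^{3\delta-1}$. This is below $c$ when $n$ is large. $\square$

### Proof of Proposition 3

Every weighting is 0-safe. None is $c$-safe for $c>1$, as we see by taking $U$ to be all nodes. The weightings form a compact convex set, so the maximum exists. By Proposition 1, $\rho(\mathcal T,P)$ is at least this maximum.

Now suppose that no weighting is $c$-safe. We construct a budgeted market whose ratio is below $c$.

A *test* $a$ consists of a set $U_a$ of nodes, a subset $A_a$ of the support of $P$, and a node $\phi_a(\omega)\preceq\omega$ for each $\omega\in A_a$. There are finitely many tests. Let $b^a_v=P(\omega\notin U_a\mid\omega\succeq v)$ and

$$L_a(D)=\sum_{\omega\in A_a}P(\omega)\Big(c-D_{\phi_a(\omega)}(\omega)\,b^a_{\phi_a(\omega)}\Big)-P(U_a).$$

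The failure of (3) means that $\max_aL_a(D)>0$ for every $D$. Each $L_a$ is affine. By compactness and the minimax theorem, there is a probability vector $(B_a)$ with $\sum_aB_aL_a(D)>0$ for every $D$. Define

$$h_v(\omega)=\sum_{a:\ \omega\in A_a,\ \phi_a(\omega)=v}B_ab^a_v,\qquad h_v=\max_{\omega\succeq v,\ P(\omega)>0}h_v(\omega).$$

Take the weighting in which each $D_v$ is concentrated on a maximizer. Then $\sum_\omega P(\omega)D_v(\omega)h_v(\omega)=p_vh_v$. So, for small $\delta>0$,

$$c\sum_aB_aP(A_a)>\sum_aB_aP(U_a)+\sum_vp_v(h_v+\delta).\tag{5}$$

Let each node $v$ bring $h_v+\delta$ units of its own category. For each test $a$, create an agent with valuation

$$\min\Big(B_a,\ \sum_v\frac{x_{av}}{b^a_v+\delta}\Big).$$

At outcome $\omega$, give each agent $a$ with $\omega\in A_a$ the amount $B_a(b^a_v+\delta)$ of category $v=\phi_a(\omega)$. This uses at most $h_v(\omega)+\delta$ of category $v$ and exhausts these agents' budgets. Thus $E\,S^*(\omega)\ge\sum_aB_aP(A_a)$.

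For any plan, bound agent $a$'s value by $B_a$ on $U_a$ and by the linear term elsewhere. By (4), its expected value is at most $B_aP(U_a)+\sum_vp_v\,y_{av}(v)$. The expected surplus is therefore at most the right side of (5), which is less than $c\,E\,S^*(\omega)$. $\square$

### Proof of Proposition 4

**Lower bound.** Fix $P$ and a forecast that makes at most $k$ mistakes. Put

$$\epsilon=\frac1{100(k+1)},\qquad\gamma=1-\frac1e-\frac\epsilon2,\qquad c=(1+\epsilon)\gamma .$$

Then $c=1-1/e+\epsilon(1/2-1/e-\epsilon/2)\ge1-1/e+\epsilon/8$. By Proposition 1 and Lemma 1, it suffices to exhibit a $c$-safe weighting.

*The weighting.* The edges $(v,v^+)$ partition the nodes into downward paths, which we call *runs*. A path from the root meets at most $k+1$ runs. Write $p_v^+=p_{v^+}$, with $p_v^+=0$ if $v$ is a leaf or $v^+$ was discarded. For $v\preceq\omega$, let $\ell$ be the last node of the run of $v$ that satisfies $\ell\preceq\omega$. Set

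$$D_v(\omega)=1+\epsilon\Big(\frac{p_\ell+p_\ell^+}{p_v}-1\Big).$$

Given $\omega\succeq v$, node $\ell$ occurs with probability $(p_\ell-p_\ell^+)/p_v$. The sum of $p_\ell^2-(p_\ell^+)^2$ over these nodes telescopes to $p_v^2$. So $D_v$ has conditional mean one.

*Scores.* Fix $U$. For each node $\ell$, define

$$s_\ell=\min_v\Big[b_v-2\epsilon\Big(1-\frac{p_\ell^+}{p_v}\Big)\Big],$$

where $v$ ranges over the nodes $v\preceq\ell$ in the run of $\ell$. Let $v(\ell)$ attain this minimum, and let $s(\omega)=\min_{\ell\preceq\omega}s_\ell$.

For $v$, $\omega$ and $\ell$ as in the definition of $D$, we have $D_v(\omega)\ge1+\epsilon-2\epsilon(1-p_\ell^+/p_v)$. Since $0\le b_v\le1$, this gives $D_v(\omega)b_v\ge(1+\epsilon)s_\ell$. Hence $\beta(\omega)\ge(1+\epsilon)\max(0,s(\omega))$, and

$$E\big[(c-\beta)^+\big]\le(1+\epsilon)\int_0^\gamma P(s(\omega)<r)\,dr.\tag{6}$$

*One level.* Fix $r\in(0,\gamma)$. Let $A_r$ consist of the nodes $\ell$ with $s_\ell<r$ whose proper ancestors all have score at least $r$. For each $\ell\in A_r$, mark $\ell$ if $b_\ell\le r$, and otherwise mark $v(\ell)$. In the second case, $b_{v(\ell)}-r\le b_{v(\ell)}-s_\ell\le2\epsilon$.

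Let $F$ be the set of marked nodes with no marked proper ancestor. The events $\{\omega\succeq v\}$ for $v\in F$ are disjoint and cover $\{s(\omega)<r\}$. Therefore

$$
\begin{aligned}
(1-r)\,P(s(\omega)<r)&\le\sum_{v\in F}p_v(1-b_v)+\sum_{v\in F}p_v(b_v-r)\\
&\le P(U)+2\epsilon\sum_{\ell\in A_r:\ b_\ell>r}p_{v(\ell)} .
\end{aligned}\tag{7}
$$

*All levels.* Fix $\ell$, and put $\Delta=2\epsilon(p_\ell-p_\ell^+)/p_{v(\ell)}$. We claim that $\ell$ appears in the last sum of (7) only if $s_\ell<r\le s_\ell+\Delta$. The first inequality holds because $\ell\in A_r$. For the second, there are two cases.

- If $v(\ell)=\ell$, then $r<b_\ell=s_\ell+\Delta$.
- Otherwise, the parent $\ell'$ of $\ell$ lies in the same run, with $v(\ell)\preceq\ell'$ and $p^+_{\ell'}=p_\ell$. Using $v(\ell)$ in the definition of $s_{\ell'}$ gives $r\le s_{\ell'}\le s_\ell+\Delta$.

Dividing (7) by $1-r$ and integrating, we obtain

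$$\int_0^\gamma P(s(\omega)<r)\,dr\le P(U)\ln\frac1{1-\gamma}+\frac{4\epsilon^2}{1-\gamma}\sum_{\ell:\ s_\ell<\gamma}(p_\ell-p_\ell^+).\tag{8}$$

Consider a run that contributes to the last sum, and let $v$ be its first node with $b_v<\gamma+2\epsilon$. Every contributing node $\ell$ of the run satisfies $v\preceq v(\ell)\preceq\ell$. By telescoping, the run contributes at most

$$p_v\le\frac{P(\omega\in U,\ \omega\succeq v)}{1-\gamma-2\epsilon}.$$

A path from the root meets at most $k+1$ runs, so these numerators total at most $(k+1)P(U)$. By (6) and (8),

$$E\big[(c-\beta)^+\big]\le(1+\epsilon)\Big[\ln\frac1{1-\gamma}+\frac{4(k+1)\epsilon^2}{(1-\gamma)(1-\gamma-2\epsilon)}\Big]P(U).$$

Since $\epsilon\le0.01$, the logarithm equals $1-\ln(1+e\epsilon/2)\le1-1.34\epsilon$. The denominator is at least $e^{-1}(e^{-1}-0.015)>1/8$, so the fraction is at most $0.32\epsilon$. The bracket is thus at most $1-\epsilon$, which proves (3).

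**Upper bound.** For $k<8$ the bound exceeds one, so assume $k\ge8$.

*Reduction to a binary tree.* Suppose that the largest rank among the child subtrees of a node is $j$. The subtree at that node has rank $j$ if only one child attains $j$, and rank $j+1$ otherwise. So a deepest node whose subtree has rank at least $k$ has two child subtrees of rank $k-1$. By induction, $\mathcal T$ contains a set of nodes whose ancestor relation is that of the complete binary tree $\mathcal B$ of depth $k$.

Placing supply only on these nodes shows that $\rho(\mathcal T)\le\rho(\mathcal B)\le c_0$, where $c_0=\rho(\mathcal B,P)$ and $P$ is uniform on the leaves.

By Proposition 3, some weighting on $\mathcal B$ is $c_0$-safe. So are its images under the automorphisms of $\mathcal B$. Their average is also $c_0$-safe, because (3) is convex in $D$. The automorphisms that fix a node act transitively on the leaves below it, so this average is $D\equiv1$.

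Identify a leaf with the first $k$ flips in an infinite sequence of fair coin flips. For a set $U$ of leaves, let $Z_t=P(U\mid\text{first }t\text{ flips})$. Thus $Z_t=\mathbf 1_U$ for $t\ge k$. With $D\equiv1$ we have $\beta=1-\max_{t\ge0}Z_t$, and (3) implies

$$c_0\le1+P(U)-E\max_{t\ge0}Z_t.\tag{9}$$

*Choice of $U$.* We use coin flips to simulate the repeated thinning that is extremal for bounded sequences and for batched arrivals (Hill and Kertz, 1983; Feng and Niazadeh, 2022). Let $J=2^q$ be the power of two with $k/8<J\le k/4$. Divide the flips into consecutive rounds. A round ends in *success* at its first head, or in *failure* after $q$ tails. Rounds fail independently, each with probability $1/J$.

Let $U$ be the event that the first $J$ rounds succeed and are over by flip $k$. If they succeed but finish later, the first $k$ flips contain fewer than $k/4$ heads. By Hoeffding's inequality, this has probability at most $e^{-k/8}$. Using $(1-1/J)^{J-1}\ge1/e$ and $e^{-x}\le1/(ex)$, we get

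$$P(U)\ge\Big(1-\frac1J\Big)^J-e^{-k/8}\ge\frac1e-\frac{16}{ek}\ge\frac1e-\frac6k .$$

For $j\le J$, let $G_j$ be the event that the first $j-1$ rounds succeed, and let $t_j$ be the number of flips before round $j$. This is a bounded stopping time, and $G_j$ is determined by time $t_j$. Since $U\subseteq G_j$, we have $E[Z_{t_j}\mathbf 1_{G_j}]=P(U)$.

Round $j$ fails with probability $1/J$, independently of the earlier flips. The $J$ events that round $j$ is the first failure are disjoint from one another and from $U$. Therefore

$$E\max_tZ_t\ge P(U)+\sum_{j=1}^J\frac1J\,E[Z_{t_j}\mathbf 1_{G_j}]=2P(U).$$

By (9), $c_0\le1-P(U)\le1-1/e+6/k\le1-1/e+7/(k+1)$. $\square$

### Proof of Corollary 1

The prefixes of the streams form a tree with at most $L$ leaves. By the reduction in the preceding proof, a tree of rank $k$ has at least $2^k$ leaves. So the rank is at most $\log_2L$, and Proposition 4 gives the lower bound. For the upper bound, apply Proposition 4 to the complete binary tree of depth $\lfloor\log_2L\rfloor$. Any market on this tree defines a list of at most $L$ streams. $\square$

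### Proof of Corollary 2

Agent $i$'s expected utility is its true expected value plus the others' reported expected surplus, less the largest reported expected surplus that the others could obtain alone. The last term does not depend on $i$'s report, and a truthful report maximizes the sum of the first two over all plans. This maximum is at least the last term because valuations are nonnegative. Under truthful reports the chosen plan maximizes expected surplus, so Definition 1 gives the guarantee. $\square$

### Proof of Proposition 5

Apply Proposition 2(b) to the divisible market with supply $w(t)$, obtaining a plan $y$. The expectation of a hindsight-optimal allocation is feasible in this market. By Jensen's inequality, $S^*(\omega)$ is at least the expected hindsight optimum.

When category $m$ arrives in period $t$, give it to agent $i$ with probability $y_{im}(t)/w_m(t)$. The agent's weighted count $Z$ is a sum of independent variables in $[0,\eta B]$, where $B=B_i$. Its mean is $\mu=\alpha_i\cdot Y_i(\omega)$. It suffices to show that

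$$E\min(B,Z)\ge(1-\sqrt\eta)\min(B,\mu).$$

If $\mu>B$, replace $Z$ by the smaller variable $ZB/\mu$. So assume $\mu\le B$, and note that $\operatorname{Var}Z\le\eta B\mu$.

- If $\mu\ge B/4$, then $E(Z-B)^+\le\frac12E|Z-\mu|\le\frac12\sqrt{\eta B\mu}\le\sqrt\eta\,\mu$.
- If $\mu<B/4$, the inequality $(Z-B)^+\le(Z-\mu)^2/(4(B-\mu))$ gives $E(Z-B)^+\le\eta\mu/3\le\sqrt\eta\,\mu$.

In both cases the claim follows from $\min(B,Z)=Z-(Z-B)^+$.

For the last statement, fix a market from Proposition 2(c). Cut each category into equal indivisible pieces that arrive one at a time, and let the stream stop only at the ends of the original periods. As the pieces shrink, all bids fall below $\eta$ times the budgets, and the hindsight optimum converges to $S^*(\omega)$. The expected allocation of any online policy is a plan for the original market. By concavity, that plan's surplus is at least the policy's expected surplus. The bound of Proposition 2(c) therefore persists. $\square$
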